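\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage{natbib}

\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\Z{{\bf Z}}
\def\V{{\bf V}}
\def\x{{\bf x}}
\def\e{{\bf e}}
\def\I{{\bf I}}
\def\bR{{\bf R}}
\def\bC{{\bf C}}
\def\bH{{\bf H}}
\def\one{{\bf 1}}
\def\cI{{\cal I}}
\def\cJ{{\cal J}}
\def\cN{{\cal N}}
\def\cY{{\cal Y}}
\def\R{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\title{{\bf Correlation between Gaussian observations that can and cannot be detected from the empirical distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

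\begin{document}
\maketitle

\noindent
{\bf Abstract:}~\\
Jointly Gaussian observations with a common unknown mean and variance are considered, of which only the empirical distribution is available. Their correlation matrix is arbitrary, except that its eigenvalues are bounded away from zero. One explicit statistic, built from skewness, kurtosis and tail counts, is shown to detect consistently every correlation structure that any test can consistently tell apart from i.i.d.\ Gaussian sampling. This includes tests that know the correlation matrix. If the average correlation stays bounded below $1/2$, skewness and kurtosis suffice, and detectability is equivalent to the divergence of an explicit polynomial in the centred correlations. The constant $1/2$ cannot be increased. For correlation matrices with constant row sums, the unordered studentised sample approaches its i.i.d.\ counterpart in total variation if and only if skewness and kurtosis have their usual joint limit distribution. Exact detection thresholds follow for unobserved groups of equal size and for fractional Gaussian noise. Finally, tests that keep their level for all i.i.d.\ distributions have, at small levels, small power against all of these correlation structures, whatever the sample size.

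\section{Introduction}\label{sintro}
Checks of the independence of observations normally use a time order, locations, or a grouping. \cite{Hennig24} showed that a constant correlation between Gaussian observations is not empirically identifiable, i.e., it has no consistent estimator. In Section 5 of that paper he raised the general question behind this example: can dependence be told apart from independence if neither the order nor any external variable is informative, so that in effect only the empirical distribution is observed? He gave examples in which this is possible, and argued that the user has to anticipate the way in which the dependence shows.

Here the question is answered for Gaussian observations with identical marginal distributions. The only assumption on the correlation matrices is a positive lower bound on their eigenvalues. The dependence need not be weak, stationary, sparse, or of low rank. It turns out that within this class nothing has to be anticipated: a single statistic is consistent against every correlation structure against which any test is consistent. Dependence can reveal itself through skewness, kurtosis, or the numbers of observations in the tails. If it does not show in these, then higher moments, spacings, clusters, and even the likelihood ratio for the true correlation matrix do not help.

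Much is known about the effect of dependence on particular functions of the empirical distribution. \cite{Moore82} and \cite{GleMoo83} showed that tests of fit confound positive dependence with lack of fit. Long memory is treated by \cite{DehTaq89}, \cite{BerGho91} and \cite{Boutahar10}, and general Gaussian correlation matrices by \cite{Efron10}, \cite{AzrSch15} and \cite{DelRoq16}. These are results on moments and weak limits, which cannot bound the power of all tests. \cite{Hutter22} tests independence of exchangeable data by means of ties, which do not occur here.

Bounds for all tests are available for randomly permuted independent observations, see \cite{HanNil24} and \cite{LiaHan25}, and an inequality from the former paper is an important tool below. \cite{GoWuXu26} use Hermite coefficients of the empirical distribution for a different problem, the detection of dependence between two unmatched i.i.d.\ samples. Two additional difficulties arise here. Under strong dependence the empirical distribution may be far from the marginal distribution, and this has to be absorbed by the unknown mean and variance. Furthermore, a small number of observations may have much larger residual variance than the others.

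Section \ref{smodel} sets up the problem. Section \ref{smain} has the main theorem, an explicit criterion for detectability, and a result on dependence that leaves no trace at all. These are applied to two models from the literature in Section \ref{sexamples}. Section \ref{sgeneral} deals with a null hypothesis that allows any marginal distribution, and Section \ref{sconc} is a conclusion. The proofs are collected in the Appendix.

\section{Arbitrary correlation between Gaussian observations}\label{smodel}
For every $n$ let $\X_n=(X_1,\ldots,X_n)'$ with
\begin{equation}\label{emodel}
{\cal L}(\X_n)=\cN_n(\mu\one,\sigma^2\bR_n),\qquad \lambda_{\min}(\bR_n)\ge\kappa,
\end{equation}
where $\mu\in\R$ and $\sigma>0$ are unknown, $\bR_n=(r_{ij})$ is a correlation matrix, and $\kappa\in(0,1)$ does not depend on $n$ and need not be known. The eigenvalue condition says that every observation contains an independent error that accounts for a share $\kappa$ of its variance. Model (\ref{emodel}) is assumed throughout. Only the empirical distribution function $\hat F_n$ is observed.

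Let $e_i=(X_i-\bar X_n)/S_n$ with $S_n^2=\frac1n\sum_i(X_i-\bar X_n)^2$. The distribution of $\e=(e_1,\ldots,e_n)$ does not depend on $\mu$ and $\sigma$. Denote by $P_n$ the distribution of $\e$ after a uniformly random permutation, and by $Q_n$ the same for $\bR_n=\I_n$. A {\bf residual test} is a permutation invariant measurable function $\psi_n(\e)\in[0,1]$.

\begin{definition}\label{ddetect}
The sequence $(\bR_n)$ is {\bf detectable} if there are tests $\phi_n(\hat F_n)\in[0,1]$ so that, for all $\mu$ and $\sigma$, $E\phi_n\to0$ under $\I_n$ and $E\phi_n\to1$ under $\bR_n$. It is {\bf invisible} if the total variation distance between $P_n$ and $Q_n$ converges to zero.
\end{definition}

Detectability is empirical identifiability from $\hat F_n$, in the sense of \cite{Hennig24}, of the indicator of independence, in the model that consists of $\I_n$ and $\bR_n$ only. The tests may be tailored to $\bR_n$. A test that uses the order of the observations, and is consistent uniformly over all orders, gives a test based on $\hat F_n$ by averaging over permutations.

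\begin{lemma}\label{lreduce}
$(\bR_n)$ is detectable if and only if there are residual tests with $E_{Q_n}\psi_n\to0$ and $E_{P_n}\psi_n\to1$.
\end{lemma}

With $\bar r_i=\frac1n\sum_jr_{ij}$ and the average correlation $\bar r=\frac1{n^2}\sum_{i,j}r_{ij}$, define the centred correlations $\bC=(c_{ij})$ by
\[
c_{ij}=\frac{r_{ij}-\bar r_i-\bar r_j+\bar r}{1-\bar r}.
\]
This is the covariance matrix of the $X_i-\bar X_n$, scaled so that the $c_{ii}$ have average 1.

\begin{example}\label{exconst}
If $r_{ij}=\rho$ for all $i\neq j$, then $c_{ii}=1$ and $c_{ij}=-1/(n-1)$ for $i\ne j$, whatever $\rho$ is. Therefore $P_n=Q_n$, and constant correlation, the guiding example of \cite{Hennig24}, is invisible.
\end{example}

\section{Detectable and invisible correlation}\label{smain}
Let $h_0,h_1,\ldots$ be the Hermite polynomials, orthonormal under $\cN(0,1)$, and
\[
\xi_k=\frac1{\sqrt n}\sum_{i=1}^nh_k(e_i).
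\]
Then $\xi_3$ is $\sqrt{n/6}$ times the sample skewness, $\xi_4$ is $\sqrt{n/24}$ times the sample excess kurtosis, and $\xi_3^2+\xi_4^2$ is the statistic of \cite{JarBer87}. With $q_j=P\{\chi_1^2>j\}$, let
\[
O_n(\e)=\sup_{j=1,2,\ldots}\frac{\left|\#\{i:\ e_i^2>j\}-nq_j\right|}{j\sqrt{nq_j}},\qquad
T_n=\xi_3^2+\xi_4^2+O_n(\e).
\]
$O_n$ is a weighted version of higher criticism (\cite{DonJin04}).

\begin{theorem}\label{tmain}
Under independence, $T_n=O_P(1)$. For every sequence $(\bR_n)$ in model (\ref{emodel}):
\begin{enumerate}
\item[(a)] If $\psi_n$ are residual tests with $E_{Q_n}\psi_n\to0$, then
\[
\forall M<\infty:\quad E_{P_n}\left[\psi_n1(T_n\le M)\right]\to0.
\]
\item[(b)] $(\bR_n)$ is detectable if and only if $T_n\to\infty$ in probability under $\bR_n$.
\end{enumerate}
\end{theorem}

By (b), the test that rejects for large $T_n$ has, at any fixed level, power converging to one against all detectable alternatives. Part (a) says more: except on samples of vanishing probability, no residual test finds overwhelming evidence against independence unless $T_n$ is large for the same sample.

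The next result expresses detectability in terms of the correlations. Let
\[
d_1=\frac1n\sum_{i,j}c_{ii}c_{ij}c_{jj},\quad d_3=\frac1n\sum_{i,j}c_{ij}^3,\quad d_4=\frac1n\sum_{i,j}c_{ij}^4,\quad D_n=d_1+d_3+d_4.
\]
All three terms are nonnegative. If $\bR_n$ has constant row sums, then $c_{ii}=1$ and $d_1=0$.

\begin{theorem}\label{tcrit}
In model (\ref{emodel}):
\begin{enumerate}
\item[(a)] If $D_n\to\infty$, then $\xi_3^2+\xi_4^2\to\infty$ in probability.
\item[(b)] Assume
\begin{equation}\label{ehalf}
\limsup_{n\to\infty}\bar r<\frac12\qquad\mbox{or}\qquad\limsup_{n\to\infty}\max_ic_{ii}<2.
\end{equation}
If $D_n$ is bounded, then $(P_n)$ is contiguous to $(Q_n)$. Consequently, under (\ref{ehalf}),
\[
(\bR_n)\mbox{ is detectable}\ \Leftrightarrow\ D_n\to\infty\ \Leftrightarrow\ \xi_3^2+\xi_4^2\to\infty\mbox{ in probability}.
\]
\item[(c)] For every $\rho\in(\frac12,1)$ there is a detectable sequence with $\kappa=1-\rho$ and $\bar r\to\rho$ for which $D_n=O(1)$ and $\xi_3^2+\xi_4^2=O_P(1)$.
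\end{enumerate}
\end{theorem}

Both theorems rely on the marginal variances being equal. This ties $c_{ii}$ to the covariance between the $i$th residual and $\bar X_n$. As a result, bounded skewness and kurtosis statistics control the Hermite statistics of all orders simultaneously, apart from the contribution of $O(\sqrt n)$ observations with large $c_{ii}$. The same tie makes all of these exceptional residuals move in the same direction when $\bar X_n$ varies. Their tail counts are therefore unlikely to be near the detection boundary, which is why the weights in $O_n$ cost nothing.

Dependence that is not detectable may still allow for power above the level. The next result shows when even this is impossible for residual tests.

\begin{theorem}\label{tinvis}
In model (\ref{emodel}), assume $d_1\to0$ and $\max_ic_{ii}\le\frac32$, as is the case for constant row sums. Then $(\bR_n)$ is invisible if and only if ${\cal L}(\xi_3,\xi_4)\to\cN_2({\bf 0},\I_2)$ weakly. A sufficient condition is $\frac1n\sum_{i\neq j}|c_{ij}|^3\to0$.
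\end{theorem}

\begin{remark}
The eigenvalue condition cannot simply be dropped. If $X_1=X_2$ and the observations are otherwise independent, the tie reveals the dependence although $D_n$ is bounded and (\ref{ehalf}) holds.
\end{remark}

\section{Examples from the literature}\label{sexamples}
\begin{example}\label{exgroups}
Section 5 of \cite{Hennig24} discusses a random effects model with unobserved group memberships, in which the number of groups and the variance components are fixed. Consider $m$ groups of size $b=n/m$, with correlation $\rho\in[0,1-\kappa]$ within groups and 0 between them, where $m$ and $\rho$ may depend on $n$.
\begin{itemize}
\item If $m\ge3$, the dependence is detectable if and only if $b\rho^3\to\infty$.
\item If $m=2$, it is detectable if and only if $n\rho^4\to\infty$.
\item If $b\rho^3\to0$, it is invisible.
\end{itemize}
The variance of $\bar X_n$ is inflated by the factor $1+(b-1)\rho$. For $b\to\infty$ and $\rho=b^{-1/2}$, the coverage probability of the usual confidence interval for $\mu$ therefore converges to zero, while the dependence is invisible.
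\end{example}

\begin{example}\label{exfgn}
Let the observations be fractional Gaussian noise with Hurst index $H\in[\frac12,1)$ and unknown mean and variance. The role of the value $H=\frac56$ for standard tests of normality with estimated parameters goes back to \cite{BerGho91}. It is in fact the boundary for all procedures based on $\hat F_n$: the dependence is detectable if and only if $H\ge\frac56$. Moreover,
\[
\frac56+\frac{\log\max(1,\xi_3^2)}{6\log n}\to\max\left(H,\frac56\right)\mbox{ in probability},
\]
and every function of $H$ that is empirically identifiable from $\hat F_n$ is constant on $[\frac12,\frac56)$.
\end{example}

\section{General marginal distributions}\label{sgeneral}
A large $T_n$ indicates dependence only if the marginal distribution is known to be Gaussian. \cite{Hennig24} also asks what remains if it is unrestricted. For dependence of the form (\ref{emodel}), the evidence that can be collected is then bounded, regardless of the sample size.

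\begin{theorem}\label{tgeneral}
For every $\kappa\in(0,1)$ there is $K_\kappa<\infty$ so that the following holds for all $n$, all $\X_n$ in model (\ref{emodel}), and all measurable $g:\R\to\R$. The distribution of $g(X_1),\ldots,g(X_n)$ in uniformly random order has Kullback--Leibler divergence at most $K_\kappa$ from a mixture of i.i.d.\ distributions. In particular, a permutation invariant test that has level $\alpha\in(0,1)$ under every i.i.d.\ distribution has power at most
\[
\frac{K_\kappa+\log2}{\log(1/\alpha)}
\]
against $g(X_1),\ldots,g(X_n)$.
\end{theorem}

This covers any common marginal distribution combined with a Gaussian copula as in (\ref{emodel}), including binary and ordinal data. \cite{HanNil24} prove a de Finetti theorem of this type for noise channels with finite $\chi^2$-capacity. The Gaussian channel with unbounded input is not among these, and its worst case $\chi^2$-divergence is unbounded (\cite{LiaHan25}). The additional ingredient here is a bound that holds for Gaussian input with an arbitrary correlation matrix.

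\section{Conclusion}\label{sconc}
In model (\ref{emodel}), consistent detection of dependence from the empirical distribution comes down to one test of normality. The undetectable structures form a large class, of which constant correlation is the simplest member. Harm to inference about the mean is governed by the sum of the correlations, whereas under (\ref{ehalf}) detection is governed by terms of degree three and four. Many small correlations can therefore invalidate the inference and still go unnoticed.

Theorem \ref{tmain} is about consistency, and does not say that $T_n$ has optimal power at a fixed level. Non-Gaussian dependence, and correlation matrices whose smallest eigenvalue tends to zero slowly, are not covered.

\section*{Appendix: Proofs}
$K$ denotes constants that do not depend on $n$ and may change from line to line, $\varphi$ is the standard Gaussian density, and $\bH=\I_n-\frac1n\one\one'$. The asymptotic statements also apply along subsequences. The following standard facts are used.
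\begin{itemize}
\item For a nonzero polynomial $G$ of degree at most 4 in Gaussian variables, $P\{|G|\le\epsilon\|G\|_2\}\le K\epsilon^{1/4}$ with an absolute constant (\cite{CarWri01}), and $\|G\|_4\le9\|G\|_2$ (hypercontractivity).
\item $h_k'=\sqrt k\,h_{k-1}$, $uh_k'(u)=kh_k(u)+\sqrt{k(k-1)}\,h_{k-2}(u)$, and $|h_k(u)|\le Ke^{u^2/4}$ uniformly in $k$ (Cram\'er's inequality). For jointly Gaussian standardised $U,U'$ with correlation $c$, $Eh_k(U)h_l(U')=c^k1(k=l)$.
\item For $0\le t<1$, the density of $\cN(ty,1-t^2)$ with respect to $\cN(0,1)$ is $\ell_y^t=\sum_{k\ge0}t^kh_k(y)h_k$, and $\|\ell^t_y\|^2=(1-t^4)^{-1/2}\exp\{t^2y^2/(1+t^2)\}$ (Mehler's formula).
\item The hazard rate of $\cN(0,1)$ at $u$ is at most $1+\max(u,0)$, and $q_j\le e^{-j/2}$.
\end{itemize}
Let $s=1-\bar r=\frac1n\tr(\bH\bR_n\bH)\in[\kappa/2,1]$. Then $\bC=\bH\bR_n\bH/s$ has bounded entries, $\bC\one={\bf0}$, and $\bC-\kappa\bH$ is positive semidefinite. Put
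\[
\V=\frac{\bH\X_n}{\sigma\sqrt s}\sim\cN_n({\bf0},\bC),\qquad Z_0=\frac{\bar X_n-\mu}{\sigma\sqrt{\bar r}}\sim\cN(0,1),\qquad\delta_i=c_{ii}-1.
\]
Then $\e=\V/S_V$ with $S_V^2=\frac1n\sum_iV_i^2$. As $ES_V^2=1$ and $nS_V^2$ is stochastically at least $\kappa\chi^2_{n-1}$, $\log S_V=O_P(1)$. Because $r_{ii}=1$, $\delta_i=-2(\bar r_i-\bar r)/s$, and therefore
\begin{equation}\label{ebeta}
\beta_i:=\Cov(V_i,Z_0)=-\frac{\delta_i}2\sqrt{\frac s{\bar r}}.
\end{equation}

\subsection*{Proof of Lemma \ref{lreduce}}
Residual tests are functions of $\hat F_n$, which gives one direction. Conversely, regard $\phi_n$ as a symmetric function of the sample. Take a positive continuous probability density $w$ on $\R\times(0,\infty)$, and define $\psi_n(\e)=\int\phi_n(a\one+b\e)w(a,b)\,da\,db$.

Let $\X^0\sim\cN_n({\bf0},\bR_n)$ have sample mean $\bar X^0$ and standard deviation $S^0$, and draw $(\mu,\sigma)$ independently from $w$. Then $\X=\mu\one+\sigma\X^0=a\one+b\e$, where given $\X^0$ the pair $(a,b)$ has density $w(a-b\bar X^0/S^0,b/S^0)/S^0$. This is bounded away from zero if $(a,\log b)$ and $(\bar X^0,\log S^0)$ range over compact sets, and the latter pair is tight. Hence for every $\epsilon>0$ there is $K$ with
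\[
E\psi_n\le KE\phi_n(\X)+\epsilon,\qquad E(1-\psi_n)\le KE(1-\phi_n(\X))+\epsilon.
\]
Use the first inequality for $\I_n$, the second for $\bR_n$, and dominated convergence in $(\mu,\sigma)$.

\subsection*{Proof of Theorem \ref{tcrit}(a)}
Let $G_3=n^{-1/2}\sum_iV_i^3$ and $G_4=\sqrt n\left(\frac1n\sum_iV_i^4-3S_V^4\right)$, so that $\xi_3=G_3/(\sqrt6S_V^3)$ and $\xi_4=G_4/(\sqrt{24}S_V^4)$. The Gaussian moment formula and $\sum_i\delta_i=0$ give
\begin{equation}\label{emoments}
EG_3^2=9d_1+6d_3,\qquad EG_4=3n^{-1/2}\sum_i\delta_i^2-6n^{-3/2}\sum_{i,j}c_{ij}^2.
\end{equation}
As $\bC\one={\bf0}$, $\Var(\sum_i\delta_iV_i)=nd_1$. By (\ref{ebeta}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{edelta}
\sum_i\delta_i^2=-2\sqrt{\bar r/s}\ \Cov\Big(\sum_i\delta_iV_i,Z_0\Big)\le2\sqrt{nd_1/s}.
\end{equation}
Write $V_i=\langle w_i,z\rangle$ with $z$ standard Gaussian, where $w_i$ are the rows of $\bH\bR_n^{1/2}/\sqrt s$. The tensors $M_k=\frac1n\sum_iw_i^{\otimes k}$ satisfy $\|M_k\|^2=n^{-2}\sum_{i,j}c_{ij}^k$. The component of $G_4$ in the fourth Wiener chaos has kernel $\sqrt n\{M_4-3\,\mathrm{sym}(M_2\otimes M_2)\}$, so $EG_4^2$ is at least 24 times the squared norm of this kernel. By the triangle inequality,
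\begin{equation}\label{edfour}
\sqrt{d_4}\le\sqrt{EG_4^2/24}+3n^{-3/2}\sum_{i,j}c_{ij}^2.
\end{equation}
Suppose that $EG_3^2+EG_4^2$ is bounded along a subsequence. Along it, $d_1$ and $d_3$ are bounded by (\ref{emoments}), then $n^{-1/2}\sum\delta_i^2$ by (\ref{edelta}), then $n^{-3/2}\sum c_{ij}^2$ by (\ref{emoments}), and finally $d_4$ by (\ref{edfour}). Thus $D_n\to\infty$ implies $EG_3^2+EG_4^2\to\infty$. The Carbery--Wright inequality gives $G_3^2+G_4^2\to\infty$ in probability, and the claim follows from $S_V=O_P(1)$.

\subsection*{Auxiliary lemmas}
Part (a) of the first lemma and its proof are due to \cite{HanNil24}, who treat the case $\lambda_0=1$. $\Pi$ denotes the projection on the orthogonal complement of the constant functions.

\begin{alemma}\label{lperm}
Let $\nu$ be a probability measure, and $\ell_1,\ldots,\ell_m\in L^2(\nu)$ nonnegative with $\int\ell_i\,d\nu\le1$. Let $L(\x)=\frac1{m!}\sum_\pi\prod_i\ell_{\pi(i)}(x_i)$, summing over all permutations, and let $\lambda_0\ge\lambda_1\ge\ldots$ be the eigenvalues of the operator $B=\frac1m\sum_i\ell_i\otimes\ell_i$.
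\begin{enumerate}
\item[(a)] If $\lambda_1<1$, then $\int L^2d\nu^m\le\max(1,\lambda_0)^m\prod_{j\ge1}(1-\lambda_j)^{-1}$.
\item[(b)] If $\|\Pi B1\|\le K/\sqrt m$, $\|\Pi B\Pi\|\le1-\eta$ with $\eta>0$, and $\tr B\le K$, then $\int L^2d\nu^m\le\exp\{(K^2+K)/\eta\}$.
\end{enumerate}
\end{alemma}
\begin{proof}
(a) $m!\int L^2d\nu^m$ is the permanent of $(\langle\ell_i,\ell_j\rangle)$. Let $u_j$ be orthonormal eigenfunctions of $B$ that span its range, $g_j$ independent standard complex Gaussian, and $\zeta_i=\sum_j\langle\ell_i,u_j\rangle g_j$. By Wick's formula the permanent is $E\prod_i|\zeta_i|^2$. By the inequality between geometric and arithmetic mean, this is at most
\[
E\Big(\sum_j\lambda_j|g_j|^2\Big)^m=m!\sum_{k_0+k_1+\ldots=m}\ \prod_j\lambda_j^{k_j},
\]
which implies (a).

(b) For a constant $a$ and $f\perp1$,
\[
\langle a+f,B(a+f)\rangle\le a^2+\frac{2K|a|\|f\|}{\sqrt m}+(1-\eta)\|f\|^2\le a^2\Big(1+\frac{K^2}{\eta m}\Big)+\|f\|^2.
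\]
Thus $\lambda_0\le1+K^2/(\eta m)$. By the minimax principle $\lambda_1\le1-\eta$, so $(1-\lambda_j)^{-1}\le e^{\lambda_j/\eta}$ for $j\ge1$. Now apply (a).
\end{proof}

In the next lemma, $O_n$ is applied to vectors of length $m\le n$, keeping $nq_j$ in its definition.

\begin{alemma}\label{ltail}
Let $K$ be fixed, $n-K\sqrt n\le m\le n$, and $x_1,\ldots,x_m$ i.i.d.\ $\cN(0,1)$. Then the supremum of $O_n(a\one+b\x)$ over $|a|,|b-1|\le K/\sqrt n$ is $O_P(1)$.
\end{alemma}
\begin{proof}
With probability tending to one, all counts with $j>3\log n$ vanish, and the corresponding terms are $\sqrt{nq_j}/j\le1$. For $j\le3\log n$ and large $n$, the count lies between the two counts $N_j^\pm=\#\{i:|x_i|>\sqrt j(1\pm3K/\sqrt n)\}$. By the hazard rate bound, their success probabilities are $q_j(1+O(j/\sqrt n))$. Therefore $|EN_j^\pm-nq_j|=O(j\sqrt n\,q_j)=O(j\sqrt{nq_j})$ and $\Var(N_j^\pm)\le2nq_j$. By Chebyshev's inequality, $P\{|N_j^\pm-EN_j^\pm|>Mj\sqrt{nq_j}\}\le2/(Mj)^2$. Sum over $j$.
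\end{proof}

For the rest of this subsection assume that $D_n$ is bounded. By (\ref{edelta}) and $\sum c_{ij}^2\le n(\sum c_{ij}^4)^{1/2}$,
\[
\omega_n:=n^{-1/2}\sum_i\delta_i^2+n^{-3/2}\sum_{i,j}c_{ij}^2=O(1).
\]
Split the indices into $\cI=\{i:\delta_i\le\frac12\}$ and $\cJ=\{i:\delta_i>\frac12\}$. Then $|\cJ|=O(\sqrt n)$. For fixed $\gamma\in[0,\kappa/10]$, represent
\[
\V=\Y+\sqrt\gamma\,\bH\Z,\qquad\Y\sim\cN_n({\bf0},\bC-\gamma\bH),\quad\Z\sim\cN_n({\bf0},\I_n)\mbox{ independent}.
\]
Let $S_Y^2=\frac1n\sum_iY_i^2$, $y_i=Y_i/S_Y$, and $U_i=Y_i/\sqrt{\Var(Y_i)}$. Then $\sum_iy_i=0$ and $\sum_iy_i^2=n$. With $v=1-\gamma(1-\frac1n)\in[0.9,1]$, $\Var(Y_i)=v+\delta_i\ge\kappa/2$ for $n\ge3$. The variable $\Delta=S_Y^2-v$ satisfies
\begin{equation}\label{eDelta}
E\Delta^2=2n^{-2}\tr(\bC-\gamma\bH)^2\le2\omega_nn^{-1/2}.
\end{equation}
Furthermore, $y_i=\sqrt{v_i}\,U_i$ with $v_i=1+(\delta_i-\Delta)/S_Y^2$. With probability tending to one, $v_i\in[\kappa/4,1.7]$ for all $i\in\cI$.

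\begin{alemma}\label{lexpand}
Let $D_n$ be bounded, $t\in(0,1)$ fixed, and $\Phi(u)=(t^kh_k(u))_{k\ge4}\in\ell^2$. Then
\[
\Big\|\frac1{\sqrt n}\sum_{i\in\cI}\Phi(U_i)\Big\|=O_P(1),\qquad
\Big\|\frac1{\sqrt n}\sum_{i\in\cI}\{\Phi(y_i)-\Phi(U_i)\}\Big\|=O_P(\sqrt{\omega_n}).
\]
\end{alemma}
\begin{proof}
The correlations $\hat c_{ij}$ of the $U_i$ satisfy $|\hat c_{ij}|\le K(|c_{ij}|+1/n)$ for $i\ne j$, so $\sum_{i,j}\hat c_{ij}^4=O(n)$. The first norm has expected square at most $\sum_{k\ge4}t^{2k}n^{-1}\sum_{i,j}\hat c_{ij}^4=O(1)$.

$\Phi(u)$, $\Phi'(u)$ and $\Phi''(u)$ have norm at most $Ke^{u^2/4}$. For $v_i\in[\kappa/4,1.7]$, Taylor expansion in $v_i$ around 1 gives
\[
\Big\|\Phi(y_i)-\Phi(U_i)-\frac{\delta_i-\Delta}{2S_Y^2}U_i\Phi'(U_i)\Big\|\le K\frac{\delta_i^2+\Delta^2}{S_Y^4}(1+U_i^2)e^{0.425U_i^2}.
\]
The variable $(1+U_i^2)e^{0.425U_i^2}$ has finite expectation. By (\ref{eDelta}) and Markov's inequality, these remainders contribute $O_P(\omega_n)$ in total. The components of $u\Phi'(u)$ involve only Hermite polynomials of degree at least two. For deterministic $a_i$, therefore,
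\[
E\Big\|\frac1{\sqrt n}\sum_{i\in\cI}a_iU_i\Phi'(U_i)\Big\|^2\le\frac Kn\sum_{i,j}|a_ia_j|\hat c_{ij}^2\le\frac Kn\Big(\sum_ia_i^2\Big)\Big(\sum_{i,j}\hat c_{ij}^4\Big)^{1/2}\le\frac K{\sqrt n}\sum_ia_i^2.
\]
Using this for $a_i=\delta_i$, and for $a_i=1$ together with (\ref{eDelta}), the linear terms contribute $O_P(\sqrt{\omega_n})$.
\end{proof}

Now take $\gamma=\kappa/10$, and define
\begin{equation}\label{ex}
\hat t=\frac{S_Y}{\sqrt{S_Y^2+\gamma}},\qquad x_i=\frac{Y_i+\sqrt\gamma Z_i}{\sqrt{S_Y^2+\gamma}}=\hat ty_i+\sqrt{1-\hat t^2}\,Z_i.
\end{equation}
The studentised residuals of $\x$ are $\e$. Given $\Y$, the $x_i$ are independent with densities $\ell^{\hat t}_{y_i}$ with respect to $\cN(0,1)$. Fix $t_0,t_1$ with $\sqrt{1-\gamma}<t_0<t_1<1$, and let $B_t=\frac1n\sum_{i\in\cI}\ell^t_{y_i}\otimes\ell^t_{y_i}$.

\begin{alemma}\label{lbulk}
Let $D_n$ be bounded. For every $\epsilon>0$ there are $K$ and sets $\cY_n$ with $\liminf P\{\Y\in\cY_n\}\ge1-\epsilon$ so that, for $\Y\in\cY_n$, $\hat t\le t_0$ and
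\[
\forall t\le t_1:\quad\|\Pi B_t1\|\le K/\sqrt n,\quad\|\Pi B_t\Pi\|\le t_1,\quad\tr B_t\le K.
\]
\end{alemma}
\begin{proof}
By (\ref{eDelta}), $\hat t\to\sqrt{1-\gamma}$ in probability. Fix $t\in(0,1)$. The Hermite coefficients of $\sqrt n\,\Pi B_t1$ are $t^kn^{-1/2}\sum_{\cI}h_k(y_i)$, $k\ge1$. Lemma \ref{lexpand} bounds the norm of the part with $k\ge4$. For $k\le3$, the sum over $\cJ$ is $O_P(\sqrt n)$, so it suffices to sum over all indices. For $k=1,2$ that sum is zero. For $k=3$, $\sum_iY_i=0$ gives $E(G_3\mid\Y)=n^{-1/2}\sum_iY_i^3$, which is $O_P(1)$ by (\ref{emoments}). Hence
\begin{equation}\label{efirst}
\|\Pi B_t1\|=O_P(n^{-1/2}).
\end{equation}

By Mehler's formula, $\tr B_t\le\frac Kn\sum_{\cI}e^{\theta v_iU_i^2}$ with $\theta=t^2/(1+t^2)<\frac12$. Choose $\eta>0$ with $\theta(1+2\eta)<\frac12$. With probability tending to one, $v_i\le1+2\eta$ for all $i$ with $\delta_i\le\eta$, and these indices contribute $O_P(1)$ by Markov's inequality. There are $O(\sqrt n)$ other indices in $\cI$. Summing over them,
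\[
\frac1n\sum e^{0.85U_i^2}\le\Big(\frac1{\sqrt n}\sum e^{0.425U_i^2}\Big)^2=O_P(1).
\]
Thus $\tr B_t=O_P(1)$ for every $t<1$.

The product $h_kh_l$ is $1(k=l)$ plus a linear combination of $h_1,\ldots,h_{k+l}$. By (\ref{efirst}) and $|\cI|/n\to1$, every entry of $B_t$ in the Hermite basis converges in probability to the corresponding entry of $\mathrm{diag}(t^{2k})_{k\ge0}$. For $t<t'<1$, the diagonal entries with $k>p$ sum to at most $(t/t')^{2p}\,\tr B_{t'}$. As $B_t$ is positive semidefinite, the convergence also holds in operator norm. In particular, $\|\Pi B_{t_1}\Pi\|\to t_1^2<t_1$ in probability.

This proves the bounds for $t=t_1$. They extend to $t\le t_1$, because $B_t=NB_{t_1}N$ with the contraction $Nh_k=(t/t_1)^kh_k$.
\end{proof}

\subsection*{Proof of Theorem \ref{tmain}}
Under independence $\xi_3$ and $\xi_4$ are $O_P(1)$, and so is $O_n(\e)$ by Lemma \ref{ltail}.

For (a), pass to a subsequence along which $D_n$ either diverges or is bounded. In the first case, $P\{T_n\le M\}\to0$ by Theorem \ref{tcrit}(a). So let $D_n$ be bounded, take $\x$ from (\ref{ex}), and fix $\epsilon\in(0,1)$. Constants may depend on $\epsilon$ and $M$. Both $S_V^2$ and $S_Y^2+\gamma$ are $1+O_P(n^{-1/4})$, $\bar Z=O_P(n^{-1/2})$, and $\max_iV_i^2=O_P(\log n)$. Therefore, with probability tending to one,
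\begin{equation}\label{eclose}
\forall i:\quad|e_i^2-V_i^2|\le1,\quad|x_i^2-V_i^2|\le1.
\end{equation}

{\it Step 1: $T_n$ bounds the tail counts in $\cJ$.} By Lemmas \ref{lbulk} and \ref{lperm}(b) with $m=|\cI|$, for $\Y\in\cY_n$ the randomly permuted vector $(x_i)_{i\in\cI}$ has a conditional density with respect to $\cN(0,1)^m$ that is bounded in $L^2$. The probability of $\cY_n$ can be made arbitrarily close to one. Hence the distribution of this vector is contiguous to $\cN(0,1)^m$, and the conclusion of Lemma \ref{ltail} holds for it. By (\ref{ex}), $\bar x=O_P(n^{-1/2})$ and $\frac1n\sum_ix_i^2=1+O_P(n^{-1/2})$. It follows that $O_n((e_i)_{i\in\cI})=O_P(1)$. On $\{T_n\le M\}$, subtracting the counts in $\cI$ gives
\[
\forall j\ge1:\quad\#\{i\in\cJ:e_i^2>j\}\le(M+O_P(1))\,j\sqrt n\,e^{-j/4}.
\]
Use (\ref{eclose}) with $j=\lfloor u^2\rfloor-1$ if $u^2\ge2$, and $|\cJ|=O(\sqrt n)$ otherwise. This gives a $K$ so that on $\{T_n\le M\}$, outside an event of probability at most $\epsilon+o(1)$,
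\begin{equation}\label{ecount}
\forall u\ge0:\quad\#\{i\in\cJ:|V_i|>u\}\le b_0(u):=K\sqrt n(1+u^2)e^{-u^2/4}.
\end{equation}

{\it Step 2: gaining an exponential factor.} Write $\V=\bm\beta Z_0+{\bf W}$ with ${\bf W}$ independent of $Z_0$. By (\ref{ebeta}), $\beta_i\le-\sqrt\kappa/6$ for all $i\in\cJ$. Let $A^\pm$ be the set of $z\in\R^n$ with $\#\{i\in\cJ:\pm z_i>u\}\le b_0(u)$ for all $u\ge0$. Given ${\bf W}$, the indicator of $\V\in A^+$ is nondecreasing in $Z_0$. The event $\{\V\in A^+,\ \V-\epsilon\bm\beta\notin A^+\}$ therefore confines $Z_0$ to an interval of length $\epsilon$, and has probability at most $\epsilon/2$. The same holds for $\{\V\in A^-,\ \V+\epsilon\bm\beta\notin A^-\}$.

Outside these two events, (\ref{ecount}) implies $\#\{i\in\cJ:|V_i|>u\}\le2b_0(u+\epsilon\sqrt\kappa/6)$. Thus there are constants $K$ and $a>0$ with
\begin{equation}\label{ecountV}
\forall u\ge0:\quad\#\{i\in\cJ:|V_i|>u\}\le K\sqrt n\,e^{-u^2/4-au}.
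\end{equation}
Under (\ref{eclose}), $|x_i|>u\ge1$ implies $|V_i|>\sqrt{u^2-1}\ge u-1$. After increasing $K$, (\ref{eclose}) and (\ref{ecountV}) therefore imply the event
\[
F_n=\Big\{\forall u\ge0:\ \#\{i\in\cJ:|x_i|>u\}\le b(u)\Big\},\qquad b(u)=K\sqrt n\,e^{-u^2/4-au}.
\]
Altogether, $\limsup P(\{T_n\le M\}\setminus F_n)\le2\epsilon$.

{\it Step 3: no test has power on $F_n$.} Define $u_n>0$ by $b(u_n)=\frac12$. On $F_n$, $|x_i|\le u_n$ for all $i\in\cJ$. Fix $\Y\in\cY_n$ with $P(F_n\mid\Y)\ge\epsilon$. The following bounds are uniform in such $\Y$.

Let $\Lambda(u)=\sum_{i\in\cJ}P(|x_i|>u\mid\Y)$. The count $N$ in the definition of $F_n$ is conditionally a sum of independent indicators, so
\[
\epsilon\le P(N\le b(u)\mid\Y)\le e^{b(u)}E(e^{-N}\mid\Y)\le e^{b(u)-\Lambda(u)/2}.
\]
Hence $\Lambda(u)\le Kb(u)$ for $0\le u\le u_n$. The conditional Lebesgue density $p_i$ of $x_i$ is Gaussian with mean $\hat ty_i$ and variance in $[1-t_0^2,1]$. For $u\ge0$, $p_i(u)\le Ke^{-u^2/2}$ if $y_i<0$. If $y_i\ge0$, the hazard rate bound gives $p_i(u)\le K(1+u)P(x_i>u\mid\Y)$. Negative $u$ are treated in the same way. As $|\cJ|=O(\sqrt n)$,
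\[
\sum_{i\in\cJ}p_i(u)\le K(1+|u|)\,b(|u|)\qquad\mbox{for }|u|\le u_n.
\]
Put $\ell_i=p_i1_{[-u_n,u_n]}/\varphi$ for $i\in\cJ$, and $\ell_i=\ell^{\hat t}_{y_i}$ for $i\in\cI$. Then
\begin{equation}\label{edom}
\frac1n\sum_{i\in\cJ}\ell_i(u)^2\varphi(u)\le\frac1n\Big(\sum_{i\in\cJ}\ell_i(u)\Big)^2\varphi(u)\le K(1+|u|)^2e^{-2a|u|}.
\end{equation}
The right hand side is integrable. Thus $B'=\frac1n\sum_{\cJ}\ell_i\otimes\ell_i$ satisfies $\|B'1\|\le\|\frac1n\sum_{\cJ}\ell_i\|\le K/\sqrt n$. The left hand side of (\ref{edom}) is also at most $K/(\sqrt n\varphi(u))$, so $\tr B'\to0$ by dominated convergence. By Lemma \ref{lbulk}, $B_{\hat t}+B'$ fulfils the conditions of Lemma \ref{lperm}(b) with $m=n$, for large $n$. As $\psi_n$ is a symmetric function of $\x$,
\[
E(\psi_n1_{F_n}\mid\Y)\le\int\psi_nL\,d\cN(0,1)^n\le K\sqrt{E_{Q_n}\psi_n}\to0.
\]
The values $\Y\notin\cY_n$ and those with $P(F_n\mid\Y)<\epsilon$ each contribute at most $\epsilon+o(1)$, so that
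\begin{equation}\label{estepthree}
\limsup_{n\to\infty}E(\psi_n1_{F_n})\le2\epsilon.
\end{equation}
With Step 2, $\limsup E[\psi_n1(T_n\le M)]\le4\epsilon$, which proves (a).

For (b), if $(\bR_n)$ is detectable, take $\psi_n$ from Lemma \ref{lreduce}. Then $P\{T_n\le M\}\le E[\psi_n1(T_n\le M)]+E(1-\psi_n)\to0$. Conversely, if $T_n\to\infty$ in probability, the tests $1(T_n>M_n)$ are consistent provided that $M_n\to\infty$ slowly enough.

\subsection*{Proof of Theorem \ref{tcrit}(b) and (c)}
(b) Let $D_n$ be bounded. Then
\begin{equation}\label{eexp}
\sum_{i\in\cJ}\exp\left(V_i^2/4+|V_i|\right)=O_P(\sqrt n).
\end{equation}
Under the second condition in (\ref{ehalf}), this holds because the summands have bounded expectations. Under the first, take $\mu=0$ and $\sigma=1$. Then $V_i=(X_i-\bar X_n)/\sqrt s$ with $\liminf s>\frac12$ and $\bar X_n=O_P(1)$. If $|\bar X_n|$ is bounded by a constant, the summands are at most $Ke^{\theta X_i^2}$ with some $\theta<\frac12$, which again gives (\ref{eexp}).

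By (\ref{eexp}), the bound (\ref{ecountV}) holds with $a=1$ and probability at least $1-\epsilon$, if $K$ is large enough. Hence $\liminf P(F_n)\ge1-\epsilon$. Step 3 above did not use $T_n$, so (\ref{estepthree}) shows that $E_{Q_n}\psi_n\to0$ implies $E_{P_n}\psi_n\to0$ for residual tests. This is contiguity, because $P_n$ and $Q_n$ are exchangeable and any test can be symmetrised. If $D_n\not\to\infty$, contiguity holds along a subsequence, which excludes detectability by Lemma \ref{lreduce}. Together with (a), this gives the equivalences.

(c) Let $m=\lfloor\sqrt n\rfloor$. With $Z,E_1,\ldots,E_n$ i.i.d.\ $\cN(0,1)$, put $X_i=\sqrt\rho Z+\sqrt{1-\rho}E_i$ for $i\le n-m$, and $X_i=E_i$ otherwise. Then (\ref{emodel}) holds with $\kappa=1-\rho$, and $\bar r\to\rho$. Subtract $\sqrt\rho Z$ from all observations and divide by $\sqrt{1-\rho}$, which leaves $\e$ unchanged. The first four sample moments then differ from those of $\cN(0,1)$ by $O_P(n^{-1/2})$. So $\xi_3^2+\xi_4^2=O_P(1)$, and $D_n$ is bounded by (a). However, the last $m$ observations give $\max_ie_i^2/\log n\to1/(1-\rho)>2$ in probability, whereas the limit is 2 under independence.

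\subsection*{Proof of Theorem \ref{tinvis}}
By assumption $\cJ$ is empty, and $\sum_i\delta_i^2=o(\sqrt n)$ by (\ref{edelta}).

{\it Step 1: weak convergence.} Assume
\begin{equation}\label{estar}
D_n=O(1),\qquad\sum_{i\neq j}c_{ij}^4=o(n),\qquad{\cal L}(\xi_3)\to\cN(0,1).
\end{equation}
It will be shown that
\begin{equation}\label{eclt}
\forall p\ge4:\quad{\cal L}(\xi_3,\ldots,\xi_p)\to\cN_{p-2}({\bf0},\I_{p-2}).
\end{equation}
The Cauchy--Schwarz inequality gives $\sum c_{ij}^2=o(n^{3/2})$, so $\omega_n\to0$. Lemma \ref{lexpand} with $\gamma=0$ yields $\xi_k=W_k+o_P(1)$ for $k\ge4$, where $W_k=n^{-1/2}\sum_ih_k(U_i)$ and $EW_k^2\to1$. Also $\xi_3=G_3/\sqrt6+o_P(1)$.

The rest of this step is the contraction method of \cite{NuaPec05}, see \cite{NouPec12}. Let $f=n^{-1/2}\sum_iz_i^{\otimes k}$, where the inner products $g_{ij}=\langle z_i,z_j\rangle$ are bounded and $\sum_{i\ne j}|g_{ij}|^k=o(n)$. For $1\le r<k$, the contraction over $r$ indices satisfies
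\begin{equation}\label{econtr}
\|f\otimes_rf\|^2=n^{-2}\sum_{i,j,i',j'}(g_{ij}g_{i'j'})^r(g_{ii'}g_{jj'})^{k-r}\to0.
\end{equation}
Indeed, the terms with four equal indices contribute $O(1/n)$. In every other term, one of the two brackets contains an off-diagonal entry. Split these terms accordingly, and apply H\"older's inequality with exponents $k/r$ and $k/(k-r)$. One of the two resulting sums is $o(n^2)$, and the other is $O(n^2)$.

Up to a constant, the kernel $f$ of $W_k$, $k\ge4$, has this form. For a symmetric kernel $f'$ of order $l\le k$, and $r\le l$, $r<k$, one has $\|f\otimes_rf'\|^2\le\|f\otimes_{k-r}f\|\,\|f'\|^2$. $G_3$ is bounded in $L^2$ and has chaos components of orders 1 and 3. The product formula for multiple integrals therefore gives, in $L^2$ and for $k,l\ge4$,
\[
\langle\nabla W_k,\nabla W_l\rangle\to k1(k=l),\qquad\langle\nabla W_k,\nabla G_3\rangle\to0.
\]
Let $W=\sum_{k=4}^pa_kW_k$ and $\chi_n(t)=Ee^{\mathrm{i}(tW+uG_3)}$. Gaussian integration by parts, $E(W_k\Psi)=k^{-1}E\langle\nabla W_k,\nabla\Psi\rangle$, shows that $\chi_n'(t)=-t\sum a_k^2\,\chi_n(t)+o(1)$ locally uniformly. Thus $\chi_n(t)=e^{-t^2\sum a_k^2/2}\chi_n(0)+o(1)$, which proves (\ref{eclt}).

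{\it Step 2: verification of (\ref{estar}).} Suppose first that $\sum_{i\neq j}|c_{ij}|^3=o(n)$. The first two conditions in (\ref{estar}) follow at once. The first chaos component of $G_3$ has variance $9d_1\to0$. The third has kernel $n^{-1/2}\sum_iw_i^{\otimes3}$ and variance $6d_3\to6$. It is asymptotically Gaussian by (\ref{econtr}) and the same integration by parts. So (\ref{estar}) holds. In particular, (\ref{eclt}) holds under independence, which proves the ``only if'' part of the theorem.

Now suppose that ${\cal L}(\xi_3,\xi_4)\to\cN_2({\bf0},\I_2)$. By Theorem \ref{tcrit}(a), $D_n$ is bounded. Hence $S_V\to1$ in probability and ${\cal L}(G_4)\to\cN(0,24)$. By the Carbery--Wright inequality and hypercontractivity, $EG_4^4$ is bounded, so $EG_4\to0$ and $EG_4^2\to24$. Now (\ref{emoments}) gives $\sum c_{ij}^2=o(n^{3/2})$, and (\ref{edfour}) gives $\limsup d_4\le1$. As $\frac1n\sum_ic_{ii}^4\ge1$ by Jensen's inequality, (\ref{estar}) follows.

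{\it Step 3: (\ref{eclt}) implies invisibility.} Fix $\epsilon>0$, and take $\gamma=\kappa/10$ and $\cY_n$ from Lemma \ref{lbulk}. Let $L^t$ be the function $L$ of Lemma \ref{lperm} for $\ell^t_{y_1},\ldots,\ell^t_{y_n}$. For $\Y\in\cY_n$, $\|L^{t_1}\|_2\le K$. $L^{\hat t}$ arises from $L^{t_1}$ by multiplying the Hermite component of total degree $k$ by $(\hat t/t_1)^k$. Choose $p\ge4$ with $K(t_0/t_1)^p\le\epsilon$. Then $E[L^{\hat t}1(\Y\in\cY_n)]$ is within $\epsilon$ in $L^2$ of a symmetric polynomial in $\x$ of degree at most $p$ and norm at most $K$.

Under $\cN(0,1)^n$, $\e$ is independent of the sample mean and standard deviation. The conditional expectation of this polynomial given $\e$ is therefore a symmetric polynomial in $\e$ of degree at most $p$. It can be written as $f_n(\bm\xi)$, where $\bm\xi=(\xi_3,\ldots,\xi_p)$ and $f_n$ is a polynomial of degree at most $p$. Thus
\begin{equation}\label{eapprox}
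\limsup_{n\to\infty}E_{Q_n}\Big|\frac{dP_n}{dQ_n}-f_n(\bm\xi)\Big|\le2\epsilon,\qquad E_{Q_n}f_n(\bm\xi)^2\le K^2.
\end{equation}
Let $\bm\zeta\sim\cN_{p-2}({\bf0},\I_{p-2})$. The coefficients of $f_n$ are bounded. Otherwise, dividing by the largest one and passing to a limit would give a nonzero polynomial that vanishes at $\bm\zeta$ almost surely. Take any subsequence along which $f_n\to f$ coefficientwise.

For continuous $g$ with $|g|\le1$, (\ref{eclt}) gives $E_{P_n}g(\bm\xi)-E_{Q_n}g(\bm\xi)\to0$. By (\ref{eapprox}) and uniform integrability, $|E[g(\bm\zeta)(f(\bm\zeta)-1)]|\le2\epsilon$. As $g$ is arbitrary, $\lim E_{Q_n}|f_n(\bm\xi)-1|=E|f(\bm\zeta)-1|\le2\epsilon$. Hence $\limsup E_{Q_n}|dP_n/dQ_n-1|\le4\epsilon$, which completes the proof.

\subsection*{Proofs for Examples \ref{exgroups} and \ref{exfgn}}
In Example \ref{exgroups} the row sums are constant. For $i\ne j$, $sc_{ij}$ is $\rho(1-\frac1m)+O(\frac1n)$ within groups and $-\frac\rho m+O(\frac1n)$ between groups. Therefore
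\begin{eqnarray*}
s^3d_3&=&b\rho^3(1-\tfrac1m)(1-\tfrac2m)+O(1),\\
s^4d_4&=&b\rho^4\left\{(1-\tfrac1m)^4+\tfrac{m-1}{m^4}\right\}+O(1),
\end{eqnarray*}
and $\frac1n\sum_{i\neq j}|c_{ij}|^3\le K(b\rho^3+n^{-2})$. Apply Theorems \ref{tcrit} and \ref{tinvis}.

In Example \ref{exfgn}, $H=\frac12$ is independence. Otherwise let $\alpha=2-2H\in(0,1)$. The correlations are of exact order $(1+|i-j|)^{-\alpha}$, and the spectral density satisfies $f(\lambda)\ge|\lambda|^{\alpha-1}/K$ on $[-\pi,\pi]$, so (\ref{emodel}) holds. Uniformly in $i$, $\bar r_i=O(n^{-\alpha})$. Thus (\ref{ehalf}) holds, $\delta_i=O(n^{-\alpha})$, and $sc_{ij}=r_{ij}+O(n^{-\alpha})$. It follows that $D_n=O(\sum_{k\le n}k^{-3\alpha})$, which is bounded for $\alpha>\frac13$. For $\alpha=\frac13$, $s^3d_3=\frac1n\sum r_{ij}^3+O(1)\to\infty$.

For $\alpha<\frac13$, let ${\bf u}$ be the centred indicator vector of the first $\lfloor n/3\rfloor$ indices. Its Fourier transform satisfies $|\hat u(\lambda)|\le K\min(n,1/|\lambda|)$. By the Cauchy--Schwarz inequality, $z=\bR_n^{-1/2}{\bf u}$ has
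\[
\|z\|^2=\sup_{{\bf a}\ne{\bf0}}\frac{({\bf a}'{\bf u})^2}{{\bf a}'\bR_n{\bf a}}\le K\int_{-\pi}^\pi\frac{|\hat u|^2}f\le Kn^\alpha.
\]
Since $\langle w_i,z\rangle=u_i/\sqrt s$, $\|M_3\|\,\|z\|^3\ge\frac1n\sum_iu_i^3\to\frac2{27}$. Hence $d_3=n\|M_3\|^2\ge n^{1-3\alpha}/K$. Theorem \ref{tcrit} now gives the threshold.

By (\ref{emoments}), $EG_3^2$ is of exact order $n^{6H-5}$ for $H>\frac56$, and $O(\log n)$ otherwise. The inequalities of Markov and of Carbery and Wright give the consistency of the estimator. Finally, a consistent estimator of a function that takes different values at $\frac12$ and at some $H<\frac56$ would make that $H$ detectable.

\subsection*{Proof of Theorem \ref{tgeneral}}
Applying a function to every coordinate maps mixtures of i.i.d.\ distributions to such mixtures, and does not increase the divergence. It is therefore enough to consider $\X_n=\Y+\Z$ with independent $\Z\sim\cN_n({\bf0},\I_n)$ and $\Y\sim\cN_n({\bf0},\Gamma)$, where $\Gamma=\bR_n/\kappa-\I_n$ has entries bounded by $v=1/\kappa$. Constants depend on $\kappa$ only. Define
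\[
f(x)=\frac1n\sum_i\varphi(x-Y_i),\qquad p(x)=\frac{\sum_i\varphi(x-Y_i)^2}{\sum_j\varphi(x-Y_j)}<\frac12.
\]
Given $\Y$, apply Lemma \ref{lperm}(a) with $d\nu=f\,dx$ and $\ell_i=\varphi(\cdot-Y_i)/f$. $B$ is then a Markov operator, so $\lambda_0=1$, and $\tr B=\int p$. Use convexity of the divergence, its bound $\log\int L^2d\nu^n$, and $-\log(1-\lambda)\le\lambda\{1-\log(1-\lambda)\}$. The divergence from the mixture $E\nu^n$ is then at most
\begin{equation}\label{ekl}
E\left[\tr B\,\{1-\log(1-\lambda_1)\}\right].
\end{equation}

{\it The trace.} Let $x,t\ge0$ and $a_j=|x-Y_j|$. Let $\Gamma_i$ be the $i$th column of $\Gamma$, and $\Psi_i(\Y)=\varphi(x-Y_i)^2/\sum_j\varphi(x-Y_j)$. By the Cameron--Martin formula,
\[
E\Psi_i(\Y)=E\left[\Psi_i(\Y+t\Gamma_i)e^{-tY_i-t^2\Gamma_{ii}/2}\right]\le e^{-tx}E\,\frac{\varphi((a_i-tv)_+)^2e^{ta_i}}{\sum_j\varphi(a_j+tv)}.
\]
For $a\ge0$, $(a-tv)_+^2\ge a^2-2atv$, and so
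\[
\frac{\varphi((a-tv)_+)^2e^{ta}}{\varphi(a+tv)}\le\exp\Big\{-\frac{a^2}2+(3v+1)ta+\frac{t^2v^2}2\Big\}\le e^{(3v+1)^2t^2}.
\]
On summing over $i$, the denominator cancels, giving $Ep(x)\le e^{-tx+(3v+1)^2t^2}$. Optimising $t$ and using symmetry, $Ep(x)\le e^{-x^2/K}$ for all $x$.

Let $J$ be the smallest positive integer for which $A=[-J,J]$ contains at least half of the $Y_i$ and $\int_{A^c}p\le\frac12$. By Markov's inequality, $P\{J>j\}\le Ke^{-j^2/K}$. Also $\tr B\le J+\frac12$.

{\it The spectral gap.} With $k(x,x')=\frac1n\sum_i\varphi(x-Y_i)\varphi(x'-Y_i)$, and norms taken in $L^2(\nu)$,
\[
{\cal E}(u):=\|u\|^2-\langle u,Bu\rangle=\frac12\iint(u(x)-u(x'))^2k(x,x')\,dx\,dx'.
\]
For $x\in A$, $f(x)\ge\varphi(2J)/2$, whereas the indices with $|Y_i|>4J$ contribute at most $\varphi(3J)\le\varphi(2J)/4$ to $f(x)$. Thus $k(x,x')\ge f(x)\varphi(5J)/2\ge\varphi(5J)f(x)f(x')$ on $A\times A$. Furthermore $\nu(A)\ge\frac12\int_0^2\varphi\ge\frac15$.

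Given $u$, subtract a constant so that $\int_Au\,d\nu=0$, and put $u_1=u1_A$ and $u_2=u-u_1$. Then ${\cal E}(u)\ge\varphi(5J)\|u_1\|^2/5$. By the Cauchy--Schwarz inequality, $\langle u_2,Bu_2\rangle\le\|u_2\|^2\int_{A^c}p\le\|u_2\|^2/2$. Hence $\|u_2\|^2\le2{\cal E}(u_2)\le4{\cal E}(u)+4\|u_1\|^2$, and
\[
\Var_\nu(u)\le\|u_1\|^2+\|u_2\|^2\le\left(4+\frac{25}{\varphi(5J)}\right){\cal E}(u).
\]
This shows that $\lambda_1<1$ and $1-\log(1-\lambda_1)\le KJ^2$. So (\ref{ekl}) is at most $KEJ^3\le K_\kappa$.

Finally, a test as in the theorem has level $\alpha$ under the mixture. If $\beta$ is its power, the data processing inequality gives $\beta\log(1/\alpha)-\log2\le K_\kappa$.

\begin{thebibliography}{99}
\bibitem[Azriel and Schwartzman(2015)]{AzrSch15} Azriel, D. and A. Schwartzman (2015). The empirical distribution of a large number of correlated normal variables. {\it Journal of the American Statistical Association\/} 110, 1217--1228.
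\bibitem[Beran and Ghosh(1991)]{BerGho91} Beran, J. and S. Ghosh (1991). Slowly decaying correlations, testing normality, nuisance parameters. {\it Journal of the American Statistical Association\/} 86, 785--791.
\bibitem[Boutahar(2010)]{Boutahar10} Boutahar, M. (2010). Behaviour of skewness, kurtosis and normality tests in long memory data. {\it Statistical Methods and Applications\/} 19, 193--215.
\bibitem[Carbery and Wright(2001)]{CarWri01} Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\it Mathematical Research Letters\/} 8, 233--248.
\bibitem[Dehling and Taqqu(1989)]{DehTaq89} Dehling, H. and M. S. Taqqu (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. {\it Annals of Statistics\/} 17, 1767--1783.
\bibitem[Delattre and Roquain(2016)]{DelRoq16} Delattre, S. and E. Roquain (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. {\it Bernoulli\/} 22, 302--324.
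\bibitem[Donoho and Jin(2004)]{DonJin04} Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Annals of Statistics\/} 32, 962--994.
\bibitem[Efron(2010)]{Efron10} Efron, B. (2010). Correlated $z$-values and the accuracy of large-scale statistical estimates. {\it Journal of the American Statistical Association\/} 105, 1042--1055.
\bibitem[Gleser and Moore(1983)]{GleMoo83} Gleser, L. J. and D. S. Moore (1983). The effect of dependence on chi-squared and empiric distribution tests of fit. {\it Annals of Statistics\/} 11, 1100--1108.
\bibitem[Gong et~al.(2026)]{GoWuXu26} Gong, S., Y. Wu, and J. Xu (2026). The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.
\bibitem[Han and Niles-Weed(2024)]{HanNil24} Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem[Hennig(2024)]{Hennig24} Hennig, C. (2024). Parameters not empirically identifiable or distinguishable, including correlation between Gaussian observations. {\it Statistical Papers}, doi:10.1007/s00362-023-01414-3.
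\bibitem[Hutter(2022)]{Hutter22} Hutter, M. (2022). Testing independence of exchangeable random variables. arXiv:2210.12392.
\bibitem[Jarque and Bera(1987)]{JarBer87} Jarque, C. M. and A. K. Bera (1987). A test for normality of observations and regression residuals. {\it International Statistical Review\/} 55, 163--172.
\bibitem[Liang and Han(2025)]{LiaHan25} Liang, Y. and Y. Han (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
\bibitem[Moore(1982)]{Moore82} Moore, D. S. (1982). The effect of dependence on chi squared tests of fit. {\it Annals of Statistics\/} 10, 1163--1171.
\bibitem[Nourdin and Peccati(2012)]{NouPec12} Nourdin, I. and G. Peccati (2012). {\it Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\bibitem[Nualart and Peccati(2005)]{NuaPec05} Nualart, D. and G. Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. {\it Annals of Probability\/} 33, 177--193.
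\end{thebibliography}

\end{document}
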